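# A Short Convergence Proof for the Multiscale EM Algorithm in Poisson Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nowak and Kolaczyk gave a linear condition on the hyperparameters of a multiscale prior under which the expectation-maximization (EM) algorithm for a Poisson inverse problem converges to the global maximum *a posteriori* (MAP) estimate. We prove their theorem by summing a single inequality over the iterations. The inequality comes from $\log t\le t-1$ and from the fact that $(a+b)/(c+d)$ lies between $a/c$ and $b/d$. The proof uses neither the ascent property of EM nor any analysis of limit points, and it yields uniqueness of the estimate along with convergence. The printed update formulas and the stated log-posterior of the original paper differ by a Jacobian, so one must be adjusted to match the other. Our proof covers both adjustments. A short further argument gives an explicit geometric rate. When the hyperparameter condition holds only with a weak inequality, we show that positive starting points still lead to a global maximizer, which need not be unique.

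**Index Terms:** Poisson inverse problems, EM algorithm, multiscale priors, MAP estimation, convergence

## I. Introduction

In emission tomography and photon-limited astronomy, an intensity must be recovered from counts whose means depend on it linearly. The standard tool is the EM algorithm [1], usually combined with a prior to control the variance of the estimate. Nowak and Kolaczyk [2] proposed a prior that models how the total intensity is divided along a binary tree. It has the advantage that the M-step remains explicit.

Their main theorem [2, Theorem 1] states that, under a condition on the hyperparameters, the EM iterates converge to the maximum point of the log-posterior. Its proof follows Lange and Carson [3] and Lange [4]. A determinant induction and a Hessian calculation are followed by five lemmas on the iterates and their limit points, and then by a verification of the Kuhn–Tucker conditions.

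This paper gives a direct proof, with three features. First, it rests on one estimate: the divergence between a maximizer and the next iterate is at most the increment of a function that is bounded above. The divergences are therefore summable, and this is the theorem. Second, the hyperparameter condition is applied exactly as written, with no second derivatives. Third, the same estimate gives a geometric rate and extends to the borderline case of the condition. Telescoping arguments for EM have a long history, which we review below, but no result from that literature or from [2] is assumed.

Section II sets up the problem and discusses earlier proofs. Section III derives the algorithm and resolves an inconsistency between two parameterizations in [2]. Section IV states the convergence result, Section V examines the role of the hyperparameters, and Section VI concludes. The proofs are collected in the Appendix.

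## II. Problem Formulation

We observe independent counts

$$y_n\sim\mathrm{Poisson}\big((P\lambda)_n\big),\qquad n=0,\dots,N-1, \tag{1}$$

where $\lambda$ has $M=2^J$ components, $J\ge1$. The matrix $P=(p_{n,m})$ consists of transition probabilities, so $p_{n,m}\ge0$ and $\sum_n p_{n,m}=1$. We assume that row $n$ is nonzero whenever $y_n>0$, since otherwise the likelihood vanishes identically. Put $Y=\sum_n y_n$. From now on, sums over $n$ include only indices with $y_n>0$. A vector is called *positive* if all its components are.

### A. The Multiscale Prior and the Log-Posterior

For any vector $v$ of length $M$, define its dyadic sums by

$$v_{J,m}=v_m,\qquad v_{j,m}=v_{j+1,2m}+v_{j+1,2m+1}\quad(0\le j<J,\ 0\le m<2^j).$$

For positive $v$, put $S_j(v)=\sum_m\log v_{j,m}$.

Under the prior of [2], the total $\lambda_{0,0}$ is gamma distributed with shape $\gamma$ and rate $\delta$. Each split $\rho_{j,m}=\lambda_{j+1,2m}/\lambda_{j,m}$ is $\mathrm{Beta}(\alpha_j,\alpha_j)$, and all these variables are independent. Up to a constant, their joint log-density is

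$$(\gamma-1)S_0-\delta\lambda_{0,0}+\sum_{j=0}^{J-1}(\alpha_j-1)(S_{j+1}-2S_j).$$

A single split $(s,\rho)\mapsto(s\rho,s(1-\rho))$ has absolute Jacobian $s$. Performing the splits one at a time, we obtain the log-density of $\lambda$ by subtracting $S_0+\dots+S_{J-1}$. The result is $\sum_j\eta_jS_j-\delta\lambda_{0,0}$, where

$$\eta_0=\gamma-2\alpha_0,\qquad \eta_j=\alpha_{j-1}-2\alpha_j\quad(0<j<J),\qquad \eta_J=\alpha_{J-1}-1. \tag{2}$$

Up to a constant, the log-posterior is therefore

$$\ell(\lambda)=\sum_n y_n\log(P\lambda)_n+R(\lambda),\qquad R(\lambda)=\sum_{j=0}^J\eta_jS_j(\lambda)-(1+\delta)\lambda_{0,0}. \tag{3}$$

The hypothesis of the convergence theorem, inequality (26) of [2], says that the number

$$\tau=\min\Big\{\eta_J+\sum_{j=0}^{J-1}\eta_jr_j\ :\ 0\le r_0\le\dots\le r_{J-1}\le1\Big\} \tag{4}$$

is positive. This allows some of the $\eta_j$ to be negative. Our analysis applies to (3) with arbitrary real coefficients $\eta_j$ and any $\delta\ge0$, subject only to the stated condition on $\tau$.

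### B. Existing Convergence Arguments

One family of proofs works with limit points. It shows that the objective increases, that the iterates stay in a compact set, and that their limit points are stationary, and it then appeals to strict concavity. The proofs in [2]–[4] are of this kind. So is the general theory of Wu [5], which could be applied here once the boundary of the orthant has been excluded.

A second family, originating with Csiszár and Tusnády [6], tracks a divergence from a fixed optimal point. Vardi, Shepp and Kaufman [7] and Iusem [8] used this method for the unpenalized likelihood. Zhao [9] gave a particularly short version, which combines the optimality conditions, an ascent lemma, a telescoping inequality, a subsequence argument and Pinsker's inequality. The closest work to ours is that of Modrzyk, Bretin and Maxim [10]. They combine Zhao's analysis with a Bregman descent inequality to obtain an $O(1/k)$ rate in objective values for convex penalties. With strict concavity and compactness of the superlevel sets, such a rate also implies convergence of the iterates.

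Our proof belongs to the second family. The telescoping idea comes from these works, and Lemma 2 below is a penalized form of the five-point inequality of [6]. We derive it from one use of $\log t\le t-1$, and we keep the remainder contributed by the prior. That remainder controls the iterates themselves. Consequently we need no ascent lemma, no concavity of the likelihood, and no passage from objective values to iterates through limit points.

## III. The Multiscale EM Algorithm

### A. The E-Step and the M-Step

Assume $\tau>0$. Given a positive iterate $\lambda$, the E-step forms the expected counts

$$z_{n,m}(\lambda)=\frac{y_np_{n,m}\lambda_m}{(P\lambda)_n},\qquad x_m(\lambda)=\sum_n z_{n,m}(\lambda). \tag{5}$$

They satisfy $\sum_m z_{n,m}(\lambda)=y_n$ and $\sum_m x_m(\lambda)=Y$. The M-step takes as the next iterate $\lambda^+$ the maximizer over $v$ of

$$Q(v\mid\lambda)=\sum_m x_m(\lambda)\log v_m+R(v). \tag{6}$$

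To compute it, let $f_{j,m}(v)=v_{j,m}/v_{j-1,\lfloor m/2\rfloor}$ be the share that node $(j,m)$ receives from its parent, and set

$$a_j=\sum_{i=j}^J2^{i-j}\eta_i\ \ge\ 2^{J-j}\tau. \tag{7}$$

The inequality follows from (4) with $r_i=2^{i-J}$ for $i\ge j$ and $r_i=0$ otherwise. We have $\eta_j=a_j-2a_{j+1}$, with $a_{J+1}=0$. Also, $v_m$ is $v_{0,0}$ times the product of the shares along the path to $m$. Writing $x=x(\lambda)$, we obtain

$$Q(v\mid\lambda)=(Y+a_0)\log v_{0,0}-(1+\delta)v_{0,0}+\sum_{j\ge1,\,m}(x_{j,m}+a_j)\log f_{j,m}(v), \tag{8}$$

$$\ell(v)=(Y+a_0)\log v_{0,0}-(1+\delta)v_{0,0}+\sum_{j\ge1,\,m}a_j\log f_{j,m}(v)+\sum_n y_n\log\frac{(Pv)_n}{v_{0,0}}. \tag{9}$$

In (8), the total and each pair of sibling shares can be optimized separately. This gives the update

$$\lambda^+_{0,0}=\frac{Y+a_0}{1+\delta},\qquad f_{j,m}(\lambda^+)=\frac{x_{j,m}+a_j}{x_{j-1,\lfloor m/2\rfloor}+2a_j}. \tag{10}$$

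In particular, $\lambda^+$ is positive. The EM sequence is $\lambda^{(k+1)}=(\lambda^{(k)})^+$.

### B. The Choice of Parameterization

A posterior mode depends on the coordinates in which the density is written. Two choices occur in [2].

**(A) The density of $\lambda$.** The coefficients are those in (2), so $a_0=\gamma-M$ and $a_j=\alpha_{j-1}-2^{J-j}$ for $j\ge1$. The resulting $\ell$ and $Q$ are the functions used in the statement and proof of [2, Theorem 1].

**(B) The density of $(\lambda_{0,0},\rho)$.** No Jacobian is subtracted, so $\eta_0,\dots,\eta_{J-1}$ each exceed their values in (2) by one. Then $a_0=\gamma-1$ and $a_j=\alpha_{j-1}-1$ for $j\ge1$, and (10) is the update printed in [2, Section IV-B].

The two cannot be mixed. The updates in (B) always have total $(Y+\gamma-1)/(1+\delta)$, whereas (9) shows that a maximizer in (A) has total $(Y+\gamma-M)/(1+\delta)$. The theorem must therefore be read with the same choice in the algorithm and in the objective. Passing from (A) to (B) cannot decrease $\tau$, so under the hypothesis of [2] our results apply to both.

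## IV. Convergence of the Algorithm

Let $\phi(t)=t-1-\log t$ for $t>0$. This function is convex and nonnegative, and $\phi(t)\to0$ only if $t\to1$. For positive $u$ and $v$, define

$$B(u,v)=R(v)+\nabla R(v)\cdot(u-v)-R(u).$$

The first lemma concerns only the prior. It adapts the comparison across scales that [2] applies to the Hessian. In the language of [11], it says that $-R$ is strongly convex relative to the logarithmic barrier when $\tau>0$.

**Lemma 1** *For all positive $u$ and $v$,*

$$B(u,v)\ \ge\ \tau\sum_m\phi(u_m/v_m). \tag{11}$$

The second lemma measures one EM step against an arbitrary reference point $u$.

**Lemma 2** *Suppose $\tau>0$. For all positive $u$ and $\lambda$,*

$$\ell(u)-\ell(\lambda)+B(u,\lambda^+)\ \le\ Q(\lambda^+\mid u)-Q(\lambda\mid u). \tag{12}$$

Since $u$ stays fixed, the right side telescopes along the EM sequence. Taking $u$ to be a maximizer gives the theorem of Nowak and Kolaczyk.

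**Theorem 1** *Suppose $\tau>0$. Then $\ell$ tends to $-\infty$ at the boundary of the positive orthant and has exactly one maximum point $\lambda^*$. From every positive $\lambda^{(0)}$, the iterates (10) converge to $\lambda^*$.*

Any nonnegative starting point at which (5) is defined may also be used, because $\lambda^{(1)}$ is then positive.

## V. The Role of the Hyperparameters

The size of $\tau$ gives a bound on the speed of convergence.

**Corollary 1** *In the setting of Theorem 1, let $X=\max_m x_m(\lambda^*)\le Y$. Then, for all $k\ge0$,*

$$\tau\sum_m\phi\big(\lambda^{(k)}_m/\lambda^*_m\big)\ \le\ \Big(\frac{X}{X+\tau}\Big)^k\Big[Q(\lambda^*\mid\lambda^*)-Q(\lambda^{(0)}\mid\lambda^*)\Big].$$

For the doubling scheme recommended in [2], namely $\alpha_j=2\alpha_{j+1}$ and $\gamma=2\alpha_0$, we have $\tau=\alpha_{J-1}-1$ in both parameterizations.

The wording of the hypothesis in [2] also admits a weaker reading, in which the inequality is required only for $r_0>0$. That reading guarantees only $\tau\ge0$, as do the sufficient conditions listed after Lemma 2 there. Uniqueness can then fail. For example, if $J=N=1$, $P=(1\ \ 1)$, $\alpha_0=1$ and $\gamma=3$, then $\ell$ depends only on $\lambda_{0,0}$.

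Convergence still holds in this case, although the limit may have zero components. To state the result, omit all logarithms whose coefficient is zero, and let

$$\Omega=\{v\ge0:\ (Pv)_n>0\text{ whenever }y_n>0,\ \ v_{j,m}>0\text{ whenever }a_j>0\}.$$

When a split in (10) has the form $0/0$, give it a fixed value in $[0,1]$, independent of $k$.

**Theorem 2** *Suppose $\tau\ge0$. From every positive $\lambda^{(0)}$, the iterates (10) converge to a maximizer of $\ell$ on $\Omega$. If $\eta_J>0$, this maximizer is unique.*

The proof shows that $\ell$ tends to $-\infty$ at the nonnegative points outside $\Omega$, so the maximum is global. The case $\eta_0=\dots=\eta_J=\delta=0$ is the classical convergence theorem for maximum likelihood [7].

## VI. Conclusions and Extensions

Under the hyperparameter condition $\tau>0$, convergence of the multiscale EM algorithm and uniqueness of its limit both follow by summing (12). The tree structure is needed only to solve the M-step, to bound $\ell$ and $Q$, and to prove Lemma 1. The proof of Lemma 2 applies unchanged to any differentiable penalty whose M-step has a positive solution. To treat another such prior, it is therefore enough to check that $\ell$ has a positive maximizer, that $Q$ is bounded above, and that (11) holds with a positive constant.

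## Appendix A
## Convergence Analysis

**Proof of Lemma 1:** Put $c_j=\sum_m\phi(u_{j,m}/v_{j,m})$. The linear part of $R$ contributes nothing to $B$, and each $S_j$ contributes $c_j$. Hence $B(u,v)=\sum_j\eta_jc_j$.

The ratio $u_{j,m}/v_{j,m}$ is a weighted average of the ratios at the two children of $(j,m)$. Since $\phi$ is convex and nonnegative, its value at the parent is at most the sum of its values at the children. Thus $0\le c_0\le\dots\le c_J$. If $c_J=0$, both sides of (11) vanish. Otherwise, take $r_j=c_j/c_J$ in (4). □

**Proof of Lemma 2:** Set

$$\theta_{n,m}=\frac{(Pu)_n}{(P\lambda)_n}\,\frac{\lambda_m}{\lambda^+_m},\qquad\text{so that}\qquad z_{n,m}(u)\,\theta_{n,m}=z_{n,m}(\lambda)\,\frac{u_m}{\lambda_m^+}.$$

Both $z(u)$ and $z(\lambda)$ have total $Y$. Hence $\log\theta\le\theta-1$ gives

$$\sum_{n,m}z_{n,m}(u)\log\theta_{n,m}\ \le\ \sum_m x_m(\lambda)\Big(\frac{u_m}{\lambda^+_m}-1\Big)\ =\ -\nabla R(\lambda^+)\cdot(u-\lambda^+), \tag{13}$$

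where the equality holds because the gradient of (6) vanishes at its positive maximizer $\lambda^+$. The left side of (13) equals

$$\sum_n y_n\log\frac{(Pu)_n}{(P\lambda)_n}-\sum_m x_m(u)\log\frac{\lambda^+_m}{\lambda_m}.$$

By (3) and (6), this is

$$\ell(u)-\ell(\lambda)-\big[Q(\lambda^+\mid u)-Q(\lambda\mid u)\big]+R(\lambda^+)-R(u).$$

Rearranging gives (12). □

**Proof of Theorem 1:** By (7), all the $a_j$ are positive. The first two terms of (9) have a sum that is bounded above and tends to $-\infty$ as $v_{0,0}\to0$ or $\infty$. All the other terms are nonpositive. Hence $\ell(v)\to-\infty$ if the total tends to $0$ or $\infty$, or if any share tends to $0$. By continuity, $\ell$ has a positive maximizer.

Let $u$ be any maximizer. Then $\ell(u)-\ell(\lambda^{(k)})\ge0$, so Lemmas 1 and 2 give, for every $K$,

$$\tau\sum_{k=1}^{K}\sum_m\phi\big(u_m/\lambda^{(k)}_m\big)\ \le\ Q(\lambda^{(K)}\mid u)-Q(\lambda^{(0)}\mid u)\ \le\ Q(u^+\mid u)-Q(\lambda^{(0)}\mid u).$$

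The last expression does not depend on $K$. The terms of the series therefore tend to zero, which means that $\lambda^{(k)}\to u$. A sequence has only one limit, so the maximizer is unique. □

This completes the proof of the main theorem. The remaining arguments concern Section V.

**Proof of Corollary 1:** Let $u=\lambda^*$ and $D(v)=Q(u\mid u)-Q(v\mid u)$. From $\nabla\ell(u)=0$ we get $\partial_mR(u)=-x_m(u)/u_m$. Substituting this into $B(v,u)$ gives

$$D(v)=B(v,u)+\sum_m x_m(u)\,\phi\Big(\frac{v_m}{u_m}\Big),\qquad \ell(u)-\ell(v)=B(v,u)+\sum_n y_n\,\phi\Big(\frac{(Pv)_n}{(Pu)_n}\Big). \tag{14}$$

By Lemma 1,

$$\tau\sum_m\phi(v_m/u_m)\ \le\ D(v)\ \le\ \Big(1+\frac X\tau\Big)B(v,u)\ \le\ \Big(1+\frac X\tau\Big)\big[\ell(u)-\ell(v)\big].$$

Lemma 2 now yields $D(v^+)\le D(v)-[\ell(u)-\ell(v)]\le\frac{X}{X+\tau}D(v)$. Iterating proves the claim. □

**Proof of Theorem 2:** *The domain.* Taking the $r_i$ in (4) to be zeros followed by ones gives

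$$t_j:=\sum_{i\ge j}\eta_i=a_j-\sum_{i>j}a_i\ \ge\ 0.$$

Thus $a_0\ge\dots\ge a_J\ge0$, and $a_j=0$ implies $\eta_j=0$. It follows that $R$ is smooth near each point of the convex set $\Omega$. By Lemma 1 and continuity, $B\ge0$ on $\Omega\times\Omega$.

If $Y+a_0=0$, then $\ell(v)=-(1+\delta)v_{0,0}$ and $\lambda^{(k)}=0$ for $k\ge1$, so there is nothing to prove. Otherwise, (9) shows as before that the superlevel sets of $\ell$ in $\Omega$ are compact. By (8), $Q(\cdot\mid u)$ is bounded above for each $u\in\Omega$.

*The basic inequality.* Call $m$ *active* if $y_np_{n,m}>0$ for some $n$. For $v\in\Omega$, we have $x_m(v)>0$ exactly when $m$ is active and $v_m>0$. By (10) and induction, every iterate lies in $\Omega$ and has positive active components.

For an iterate $\lambda$, the point $\lambda^+$ still maximizes (8) on $\Omega$. The derivative of $Q(\cdot\mid\lambda)$ at $\lambda^+$ toward any $u\in\Omega$ is therefore nonpositive. So (13) holds with $m$ restricted to active indices and with its equality replaced by $\le$, and (12) follows as before. For every maximizer $u$ we obtain

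$$0\le\ell(u)-\ell(\lambda^{(k)})\le Q(\lambda^{(k+1)}\mid u)-Q(\lambda^{(k)}\mid u). \tag{15}$$

Summing shows that $\ell(\lambda^{(k)})\to\max\ell$. Hence the iterates lie in a compact subset of $\Omega$, and all their limit points are maximizers.

*Active components.* Let $u$ and $v$ be limit points. The function $Q(\cdot\mid u)$ is continuous from $\Omega$ to $[-\infty,\infty)$, and by (15) it is monotone along the iterates. Therefore $Q(v\mid u)=Q(u\mid u)$. In particular, $v_m>0$ whenever $x_m(u)>0$.

Put $g_m=\sum_n y_np_{n,m}/(Pu)_n$, so that $x_m(u)=g_mu_m$. Since $u$ maximizes $\ell$,

$$\sum_m g_m(v_m-u_m)+\nabla R(u)\cdot(v-u)\le0.$$

The terms of the sum with $x_m(u)=0$ are nonnegative and may be dropped. Using also $B(v,u)\ge0$, we find

$$0=Q(u\mid u)-Q(v\mid u)\ \ge\sum_{m:\,x_m(u)>0}x_m(u)\,\phi(v_m/u_m).$$

Thus $v_m=u_m$ for every active $m$ with $u_m>0$. Exchanging $u$ and $v$ shows that they agree at all active indices. The active components of $\lambda^{(k)}$ therefore converge. So does $x(\lambda^{(k)})$, which depends only on them.

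*Inactive components.* Let $m$ be inactive. On the path from the root to $m$, let $(j,i)$ be the first node whose leaves are all inactive. For $k\ge1$, the shares below this node do not depend on $k$, so it suffices to show that $\lambda^{(k)}_{j,i}$ converges. We read this off from (10):

- If $j=0$, it is constant for $k\ge1$.
- If $j>0$ and $a_j=0$, it is zero for $k\ge1$, because its share has a zero numerator and a positive denominator.
- If $j>0$ and $a_j>0$, all shares on the path to $(j,i)$ have denominators at least $2a_j$, so they converge along with $x(\lambda^{(k)})$.

*Uniqueness.* If $\eta_J>0$, then $\Omega$ is the positive orthant. With $c_j$ as in the proof of Lemma 1 and $c_{-1}=0$,

$$B(u,v)=\sum_j t_j(c_j-c_{j-1})\ \ge\ \eta_J(c_J-c_{J-1}).$$

This is positive for $u\ne v$, because the averaging weights in that proof lie strictly between $0$ and $1$. The second identity in (14), which holds at any positive maximizer, then excludes a second maximizer. □

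## References

[1] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imaging*, vol. 1, pp. 113–122, 1982.

[2] R. D. Nowak and E. D. Kolaczyk, "A statistical multiscale framework for Poisson inverse problems," *IEEE Trans. Inform. Theory*, vol. 46, no. 5, pp. 1811–1825, 2000.

[3] K. Lange and R. Carson, "EM reconstruction algorithms for emission and transmission tomography," *J. Comput. Assist. Tomogr.*, vol. 8, no. 2, 1984.

[4] K. Lange, "Convergence of EM image reconstruction algorithms with Gibbs smoothing," *IEEE Trans. Med. Imaging*, vol. 9, pp. 439–446, 1990.

[5] C. F. J. Wu, "On the convergence properties of the EM algorithm," *Ann. Statist.*, vol. 11, pp. 95–103, 1983.

[6] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, Supplement Issue 1, pp. 205–237, 1984.

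[7] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–20, 1985.

[8] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Braz. J. Probab. Statist.*, vol. 6, pp. 57–67, 1992.

[9] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601, 2021.

[10] T. Modrzyk, E. Bretin, and V. Maxim, "Right Bregman proximal gradient with application to Poisson inverse problems," arXiv:2610.06579, 2026.

[11] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, vol. 28, no. 1, pp. 333–354, 2018.
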